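# Rotating-Frame Gradient Descent: Momentum with Orthogonality at the Cost of a Forward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying an $n\times p$ weight matrix to $r$ vectors costs $O(npr)$ operations, and the resulting gradient has rank at most $r$. Optimizers that combine momentum with orthogonality, such as Feedback Gradient Descent (FGD), pay order $np^2$ on top of this, however small $r$ is, because the momentum has full rank. We prove that this overhead can be removed. The dynamical system behind FGD can be integrated along exact geodesics, with untruncated momentum, in $O(npr)$ amortized operations per step. This holds for every shape and every inverse-polynomial accuracy. The algorithm uses words of logarithmic length, and its distance to the Stiefel manifold stays bounded for all time. It also supports Cayley steps, spectrally normalized steps and variance reduction. In particular, the best known sample complexity for smooth nonconvex problems is attained under orthogonality at $O(np)$ operations per sample.

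## Introduction

Orthogonal weights help in training deep neural networks (DNNs), and the main obstacle to using them is their cost. Bu and Chang (2022) asked for an optimizer with momentum that is efficient and numerically stable at once. They wrote momentum as a dynamical system on the tangent bundle of the Stiefel manifold. Regarding structure-preserving integrators as too expensive, they discretized it by Euler's method with a feedback term. Their method, FGD, adds $O(np^2)$ operations to each step for a weight matrix $\theta\in\mathbb R^{n\times p}$.

The natural unit for this cost is the layer itself. If a training step applies $\theta$ to $r$ vectors, then the forward pass, the backward pass and an unconstrained momentum update together cost $O(npr)$. Orthogonality multiplies this by about $p/r$, which is large for wide layers and small batches.

Without momentum the loss is avoidable, because a gradient of rank $r$ generates a rotation in only $2r$ dimensions. With momentum, the velocity typically has full rank after $p/r$ steps. From then on each step rotates all of $\theta$ by a new dense matrix. Earlier methods either pay for this product or restrict the momentum.

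In this paper we show that neither is necessary. We describe the velocity by two skew-symmetric matrices, its left and right angular momenta. Both are constant along geodesics, and a rank-one gradient changes each by rank two. We store $\theta$ in their eigenbases, so that a geodesic step only multiplies its entries by phases. A gradient turns the eigenbases by Cauchy-like matrices, which can be applied quickly and merged in batches. We call the method Rotating-Frame Gradient Descent (RFGD).

Our contributions are threefold.

- **Efficiency.** A product with $\theta$, a rank-one change of the momentum and a full geodesic step each take $O(np)$ amortized operations (Theorem 1). A training step therefore costs $O(npr)$ (Theorem 2). To our knowledge, no earlier method with full momentum improves on a dense matrix product per step.
- **Stability.** The algorithm is backward stable over an unbounded number of steps. It needs no spectral gap, no small step size and no randomness.
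- **Total time.** The sample complexity of Euclidean variance reduction is attained on the Stiefel manifold at the Euclidean cost per sample (Theorem 3).

| Method | Orthogonality | Full momentum | Operations per step |
|---|---|---|---|
| SGD with momentum | no | yes | $O(npr)$ |
| FGD, Cayley SGD, landing | yes | yes | $O(npr+np^2)$ |
| Low-rank retractions | yes | no | $O(npr)$ |
| RFGD | yes | yes | $O(npr)$, amortized |

The last bound uses Strassen's multiplication in an occasional subroutine. With ordinary multiplication alone it becomes $O(npr+p^2r\log^2 n)$.

## Related Work

**Dense Updates.** Cayley SGD (Li, Fuxin, and Todorovic 2020), the landing method (Ablin and Peyré 2022), FGD and the Momentum Stiefel Optimizer (Kong, Wang, and Tao 2023) all multiply dense matrices in every step. So do recent methods based on Newton–Schulz corrections or orthogonalized momentum (Su and Huang 2026; Zeng et al. 2026). The idea of alternating geodesic steps with changes of momentum appears in Byrne and Girolami (2013), and for optimization on Lie groups in Tao and Ohsawa (2020) and Kong and Tao (2024). Our contribution is the cost at which such an iteration can be run.

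**Low-Rank and Partial Updates.** The closest earlier results exploit low-rank steps. Wen and Yin (2013) do so for the Cayley transform, and Kiani et al. (2022) update an $n\times n$ unitary matrix along a rank-$r$ direction in $O(n^2r)$ operations. A full-rank direction must first be approximated. Coordinate methods (Shalit and Chechik 2014) and random submanifold methods (Han, Poirion, and Takeda 2025) move only part of the matrix. The latter apply momentum while the submanifold is held fixed.

**Tools.** The two-sided geodesic formula in Lemma 1 is known; see Hüper, Markina, and Silva Leite (2021). Rank-one eigenvalue updates go back to Bunch, Nielsen, and Sorensen (1978), and their acceleration through Cauchy structure is due to Gu and Eisenstat (1994, 1995). We use exponential sums as in Beylkin and Monzón (2010) and Gimbutas, Marshall, and Rokhlin (2020). Keeping a tall basis fixed while rotating small factors is an idea of Brand (2006). Postponing updates in order to merge them by fast multiplication is standard in dynamic linear algebra (Sankowski 2004). We prove the versions that we need.

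## Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\operatorname{Sym}(X)=\frac12(X+X^T)$. For $n\ge p$, let
$$\mathrm{St}(n,p)=\{\theta\in\mathbb R^{n\times p}:\theta^T\theta=I\}.$$
Its tangent bundle $T\mathrm{St}(n,p)$ consists of the pairs $(\theta,\phi)$ with $\theta\in\mathrm{St}(n,p)$ and $\operatorname{Sym}(\theta^T\phi)=0$. We call such a pair a *state*. The tangent projection is $P_\theta(G)=G-\theta\operatorname{Sym}(\theta^TG)$, and $\operatorname{grad}\mathcal L=P_\theta(\nabla\mathcal L)$.

For an odd function $f:\mathbb R\to\mathbb R$ and a skew-Hermitian matrix $X$, put
$$E_f(X)=\exp\big(i f(-iX)\big).$$
This matrix is unitary and commutes with $X$. It is real when $X$ is real, because $f$ is odd. If $f$ is $R$-Lipschitz, then
$$\|E_f(X)-E_f(X')\|\le R\|X-X'\|.\tag{1}$$
Indeed, let $(i\lambda_j,u_j)$ and $(i\lambda'_k,u'_k)$ be the eigenpairs of $X$ and $X'$. The square of the left side is $\sum_{j,k}|e^{if(\lambda_j)}-e^{if(\lambda'_k)}|^2|u_j^*u'_k|^2$, while $\|X-X'\|^2=\sum_{j,k}|\lambda_j-\lambda'_k|^2|u_j^*u'_k|^2$.

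We count floating-point operations. A comparison, a square root, an exponential and an evaluation of a supplied scalar function each count as one. We use two standard facts (Higham 2002, Chapters 19 and 23). Householder reflections and Householder QR are backward stable. Strassen's algorithm multiplies $m\times m$ matrices in $O(m^\omega)$ operations, where $\omega=\log_27$, and is normwise stable. In both cases the relative error is at most the unit roundoff times a polynomial in the dimensions.

## Rotating-Frame Gradient Descent

On $T\mathrm{St}(n,p)$, the system of Bu and Chang (2022) reads
$$\dot\theta=\phi,\qquad \dot\phi=-\theta\phi^T\phi-\big(\gamma\phi+\operatorname{grad}\mathcal L(\theta)\big)/\eta,\tag{2}$$
with step size $\eta$ and momentum coefficient $\gamma$. Define the angular momenta
$$\mathcal W(\theta,\phi)=\phi\theta^T-\theta\phi^T,\qquad \mathcal A(\theta,\phi)=\theta^T\phi .$$
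Both are skew-symmetric at a state. The next lemma describes the two parts of (2) in these variables.

**Lemma 1.** *Let $(\theta,\phi)$ be a state with angular momenta $W$ and $A$.*

1. *We have $\phi=W\theta-\theta A$.*
2. *For odd $f$ and $g$, the map $(\theta,\phi)\mapsto\big(E_f(W)\theta E_g(A)^T,\ E_f(W)\phi E_g(A)^T\big)$ gives a state with the same $W$, $A$ and $\|\phi\|$.*
3. *The curve $(e^{tW}\theta e^{-tA},\,e^{tW}\phi e^{-tA})$ solves the geodesic equation $\dot\theta=\phi$, $\dot\phi=-\theta\phi^T\phi$.*
4. *Adding $P_\theta(ab^T)$ to $\phi$ adds $a(\theta b)^T-(\theta b)a^T$ to $W$, and adds $\frac12\big((\theta^Ta)b^T-b(\theta^Ta)^T\big)$ to $A$.*

**Proof.** Since $\phi^T\theta=-A$, we have $W\theta=\phi+\theta A$, which is part 1. The map in part 2 conjugates $W$ and $A$ by orthogonal matrices that commute with them. Along the curve in part 3, the first two parts give $\dot\theta=W\theta-\theta A=\phi$ and $\dot\phi=W\phi-\phi A=-\theta\phi^T\phi$. Part 4 follows by substitution. ∎

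We discretize (2) by following the geodesic for time $\eta$ and then taking an Euler step in the remaining terms. With a minibatch gradient $G$ at $\theta^+$, this gives
$$\theta^+=e^{\eta W}\theta e^{-\eta A},\qquad \phi^+=(1-\gamma)\,e^{\eta W}\phi e^{-\eta A}-P_{\theta^+}(G).\tag{3}$$
The update (3), together with the forward and backward passes, is composed of four kinds of instruction.

- $\mathrm{Multiply}$: return $\theta x$ or $\theta^Tx$ for a given vector $x$, leaving the state unchanged.
- $\mathrm{Kick}(a,b)$: add $P_\theta(ab^T)$ to $\phi$.
- $\mathrm{Damp}(\beta)$: multiply $\phi$ by $\beta\in[0,1]$.
- $\mathrm{Drift}(f,g)$: apply the map in Lemma 1(2).

The geodesic step has $f(\lambda)=g(\lambda)=\eta\lambda$. With $g=0$, the choice $f(\lambda)=2\arctan(\eta\lambda/2)$ gives a Cayley step. The choice $f(\lambda)=\eta\max\{-1,\min\{1,\lambda/\epsilon\}\}$ equalizes all singular values of $W$ above $\epsilon$, in the manner of Muon (Jordan et al. 2024).

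Our main theorem says that each instruction costs about as much as one matrix–vector product.

**Theorem 1.** *Let $R\ge2$, $0<\delta<1/2$ and $\ell=\log(nR/\delta)$, and put*
$$\mathcal C=np+p^{31/16}\ell^4 .$$
*There is a deterministic algorithm with words of $O(\ell)$ bits that receives a state $s_0$ and then executes instructions $O_1,O_2,\dots$ one at a time. The instructions may be chosen adaptively, provided that their vectors have norm at most $R$ and their functions are $R$-Lipschitz. There are states $s_k=(\theta_k,\phi_k)\in T\mathrm{St}(n,p)$, each determined by $s_0,O_1,\dots,O_k$, such that the following hold whenever $\|\phi_j\|\le R$ for all $j<k$.*

1. *We have $\|s_k-O_k(s_{k-1})\|\le\delta$. If $O_k$ is a Multiply, its answer is within $\delta$ of the exact answer for $s_{k-1}$.*
2. *Initialization and the first $k$ instructions take $O((k+p)\,\mathcal C)$ operations.*

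*Without Strassen's algorithm, the same holds with $\mathcal C=np+p^2\ell^2$.*

The first value of $\mathcal C$ is $O(np)$ whenever $\ell=O(n^{1/64})$. This includes all cases in which $R/\delta$ is polynomial in $n$.

**Proof.** Put $N=nR/\delta$ and $m=\min\{n,3p\}$. Let $\tau=N^{-C_0}$, where the absolute constant $C_0\ge1$ is chosen at the end. We use three terms for sizes.

- A quantity is *small* if it is at most $N^C\tau$ for an absolute constant $C$ that does not depend on $C_0$.
- A quantity is *moderate* if it is bounded by a fixed power of $1/\tau$.
- An error is *negligible* if it can be made smaller than any fixed power of $\tau$ by enlarging the constants in the word length and in the operation counts.

A moderate multiple of a negligible error is negligible. We need three lemmas.

**Lemma 2.** *If $1/\kappa$ is moderate, there are $O(\ell^2)$ explicit moderate numbers $c_j,t_j>0$ such that $1/x-\sum_jc_je^{-t_jx}$ is negligible for all $x\ge\kappa$.*

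*Proof.* Poisson summation gives
$$h\sum_{j\in\mathbb Z}e^{jh}\exp(-xe^{jh})=\frac1x\sum_{k\in\mathbb Z}\Gamma(1+2\pi ik/h)\,x^{-2\pi ik/h}.$$
Take $1/h=C\ell$ with $C$ large. Since $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$, the terms with $k\ne0$ have a negligible sum. On the left, so do the terms with $e^{jh}<e^{-C\ell}$ or $e^{jh}>C\ell/\kappa$. There remain $O(\ell^2)$ terms. ∎

Call a unitary matrix $T$ of order at most $m$ *structured* if, for every interval $I$ of indices, we can do the following with negligible error:

- **(a)** apply the block $T[I,I]$ or its adjoint to a vector of moderate norm in $O(|I|\ell^2)$ operations;
- **(b)** write each of $T[I,I^c]$ and $T[I^c,I]$ as a product of two matrices with moderate entries and inner dimension $O(\ell^2)$, in $O(m\ell^2)$ operations.

Diagonal unitary matrices are structured, and so are the adjoints of structured matrices.

**Lemma 3.** *Let $\Lambda$ be a real diagonal matrix of order at most $m$ with nondecreasing entries. Let $z$ be a complex vector and $\sigma=\pm1$, and suppose that $\|\Lambda\|$ and $\|z\|$ are moderate. In $O(m^2+\min\{m\ell^3,m^2\ell\})$ operations we can find a real diagonal $\Lambda'$ with nondecreasing entries and a description of a structured $T$ such that*
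$$\|T\Lambda'T^*-(\Lambda+\sigma zz^*)\|\le\tau .$$

*Proof.* Add $2k\epsilon$ to the $k$-th entry of $\Lambda$, and replace every entry of $z$ of modulus below $\epsilon$ by $\epsilon$. For a suitable $\epsilon$ with $1/\epsilon$ moderate, this changes $\Lambda+\sigma zz^*$ by at most $\tau/2$. Now $\lambda_{k+1}-\lambda_k\ge\epsilon$ and $|z_k|\ge\epsilon$ for all $k$.

The eigenvalues $\mu_1<\mu_2<\cdots$ of the perturbed matrix are the zeros of
$$F(x)=1+\sigma\sum_k\frac{|z_k|^2}{\lambda_k-x}.$$
There is one between each two consecutive poles, and one within $\|z\|^2$ beyond an extreme pole. For either sign of $\sigma$,
$$\lambda_k>\mu_j\ \text{ if }k>j,\qquad \lambda_k<\mu_j\ \text{ if }k<j.\tag{4}$$
Let $\lambda_k$ be the pole nearest to $\mu_j$. All other poles are at least $\epsilon/2$ from $\mu_j$, so $F(\mu_j)=0$ gives
$$\frac{|z_k|^2}{|\lambda_k-\mu_j|}\le1+\frac{2\|z\|^2}{\epsilon}.$$
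Hence every zero is at least $\kappa=\epsilon^3/(\epsilon+2\|z\|^2)$ from every pole, and $1/\kappa$ is moderate.

Let $T$ be the exact unitary matrix of eigenvectors:
$$T_{kj}=\frac{z_k\nu_j}{\lambda_k-\mu_j},\qquad \nu_j^{-2}=\sum_k\frac{|z_k|^2}{(\lambda_k-\mu_j)^2}.$$
The $\nu_j$ are moderate, and the entries have moderate derivatives with respect to $\mu_j$. It therefore suffices to know the $\mu_j$ with negligible error.

We first check that $T$ is structured. By (4) and Lemma 2, the part of $1/(\lambda_k-\mu_j)$ below the diagonal is a combination of $O(\ell^2)$ kernels $e^{-t(\lambda_k-\mu_j)}$. For each kernel, the sums $S_k=\sum_{j<k}e^{-t(\lambda_k-\mu_j)}x_j$ satisfy
$$S_{k+1}=e^{-t(\lambda_{k+1}-\lambda_k)}S_k+e^{-t(\lambda_{k+1}-\mu_k)}x_k .$$
All multipliers lie in $(0,1]$, so rounding errors are not amplified. The part above the diagonal is handled in the reverse order, and the diagonal is handled directly. The adjoint is treated by exchanging the roles of $\lambda$ and $\mu$. This proves (a).

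For $j<k_0\le k$, the kernel factors as $e^{-t(\lambda_k-\lambda_{k_0})}\,e^{-t(\lambda_{k_0}-\mu_j)}$, with both factors in $(0,1]$. The same holds above the diagonal. Applying this at the two ends of $I$ proves (b).

Finally, we find all $\mu_j$ by simultaneous bisection, keeping the test points at distance at least $\kappa$ from the poles. On the search intervals $F$ is monotone and $1/|F'|$ is moderate. A sign can thus be misjudged only at a negligible distance from the zero, and $O(\ell)$ rounds give negligible error. One round costs $O(m^2)$ directly. It costs $O(m\ell^2)$ by the recurrence, since the test points also satisfy (4). The $\nu_j$ cost $O(m^2)$ in total. We take $\Lambda'$ to hold the computed zeros. ∎

**Lemma 4.** *Let a matrix of size at most $m\times m$ and of moderate norm undergo $O(m)$ left and right multiplications by structured matrices. We can maintain it so that it and its adjoint can be applied to vectors of moderate norm with negligible error. The amortized cost of an update or an application is $O(m^2+m^{31/16}\ell^4)$. Without Strassen's algorithm it is $O(m^2\ell^2)$.*

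*Proof.* For the second bound, apply each factor at once to all rows or columns, using (a).

For the first bound, store a dense matrix together with two lists of pending left and right factors. Let each list have length at most $s=\lceil m^{7/8}\rceil$. An application then costs $O(m^2+sm\ell^2)$. When a list is full, we multiply it out as follows. By taking adjoints, it is enough to treat a left list $T_s\cdots T_1$.

Split the indices into $J=\lceil m^{1/16}\rceil$ intervals of nearly equal length, and let $D_k$ be the block diagonal part of $T_k$. By (b), we can write $T_k-D_k=P_kQ_k$ with negligible error and inner dimension $O(J\ell^2)$. Telescoping gives
$$T_s\cdots T_1=D_s\cdots D_1+\sum_{k=1}^s\big(T_s\cdots T_{k+1}P_k\big)\big(Q_kD_{k-1}\cdots D_1\big).$$
The costs are as follows.

- The product $D_s\cdots D_1$ is formed block by block using (a), in $O(sm^2\ell^2/J)$ operations.
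- The bracketed factors require passing $O(sJ\ell^2)$ vectors through at most $s$ matrices each, in $O(s^2Jm\ell^4)$ operations.
- The sum is a single matrix product of inner dimension $O(sJ\ell^2)$. Forming it, and multiplying the result into the stored matrix, takes $O((1+sJ\ell^2/m)\,m^\omega)$ operations.

Dividing by $s$ and using $\omega-7/8<31/16$ gives $O(m^{31/16}\ell^4)$ per update. The matrices $T_k$ and $D_k$ are contractions, and $P_k$ and $Q_k$ are moderate. Thus each merge multiplies the stored matrix by a unitary matrix up to a negligible error, and $O(m)$ such errors are still negligible. ∎

We now construct the algorithm. It runs in phases of $p$ instructions.

*Representation.* We store Householder reflections $H_1,\dots,H_j$ with $j\le m$, where $H_k$ acts on coordinates $k,\dots,n$. Let $B$ consist of the first $m$ columns of $H_1\cdots H_j$. We regard the stored vectors as defining exact reflections, so $B^TB=I$. Applying $B$ or $B^T$ costs $O(np)$, with negligible error.

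For the analysis we follow a real *reference triple* $(y,w,A)$. Here $y\in\mathrm{St}(m,p)$, and $w$ and $A$ are skew-symmetric of orders $m$ and $p$. The rows of $y$, and the rows and columns of $w$, vanish beyond index $j$. The triple defines
$$\theta=By,\qquad W=BwB^T,\qquad \phi=W\theta-\theta A .$$
Since $\theta^T\phi$ is skew-symmetric, $(\theta,\phi)$ is exactly a state. These will be the states $s_k$.

The algorithm does not store the triple. It stores sorted real diagonal matrices $\Lambda$ and $M$. Through Lemma 4, it also maintains unitary matrices $U,V$ and an $m\times p$ matrix $Y$ such that
$$w\approx iU\Lambda U^*,\qquad A\approx iVMV^*,\qquad y\approx UYV^*.\tag{5}$$
The symbols $U,V,Y$ denote the exact products of their structured factors and initial values.

*Instructions.* Multiply returns the real part of $BUYV^*x$, or of the corresponding adjoint product. Damp multiplies $\Lambda$ and $M$ by $\beta$, and likewise the reference matrices $w$ and $A$. Drift performs
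$$Y\leftarrow e^{if(\Lambda)}\,Y\,e^{-ig(M)},$$
and replaces the reference $y$ by $E_f(w)\,y\,E_g(A)^T$. Since $f(0)=0$, the rows of $y$ beyond $j$ remain zero.

Kick$(a,b)$ begins by extending the basis. If $j<n$, it appends a reflection that puts $a$ in the span of the first $j+1$ columns, up to negligible error, and increases $j$. This does not change $\theta$ or $W$. It then computes real vectors
$$c\approx B^Ta,\qquad d\approx yb,\qquad e\approx y^Tc,$$
and sets the entries of $c$ and $d$ beyond $j$ to zero. The reference triple is updated with these *computed* vectors:
$$w\leftarrow w+cd^T-dc^T,\qquad A\leftarrow A+\tfrac12(eb^T-be^T).$$
With $z=(c+id)/\sqrt2$ we have
$$-i(cd^T-dc^T)=zz^*-\bar z\bar z^*,$$
so $-iw$ receives two Hermitian rank-one updates. For each of them in turn, we multiply its vector by $U^*$, apply Lemma 3, and set
$$\Lambda\leftarrow\Lambda',\qquad U\leftarrow UT,\qquad Y\leftarrow T^*Y .$$
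The two updates of $-iA$ are handled in the same way, with $V\leftarrow VT$ and $Y\leftarrow YT$.

*Start of a phase.* A phase receives explicit matrices $\hat\theta,\hat\phi$ within a small distance of a state. It computes a Householder QR factorization of $\hat\theta$ and sets $j=p$. The Gram matrix of the triangular factor is within a small distance of $I$. That factor is therefore within a small distance of a diagonal sign matrix. We let $y=Y$ be this sign matrix, padded with zero rows, and we set $U=I$, $V=I$ and $w=A=\Lambda=M=0$.

We then load the momentum by calling Kick$(\hat\phi e_k,e_k)$ for the $p$ coordinate vectors $e_k$. In exact arithmetic this gives $\phi=P_\theta(\hat\phi)$. A phase has at most $2p$ kicks including these, so $j\le m$ throughout.

*Errors within a phase.* All norms in a phase are bounded by an absolute power of $N$. Let $\epsilon_1$ be the sum of the errors in the first two relations of (5), and let $\epsilon_2$ be the error in the third. Up to negligible terms, they change as follows.

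- A Kick increases $\epsilon_1$ by at most $4\tau$, because $U$ and $V$ are exactly unitary. It leaves $UYV^*$, and hence $\epsilon_2$, unchanged.
- A Damp increases neither.
- A Drift leaves $\epsilon_1$ unchanged and, by (1), increases $\epsilon_2$ by at most $R\epsilon_1$.

Thus $\epsilon_1=O(p\tau)$ and $\epsilon_2=O(p^2R\tau)$. Errors in $c,d,e$ do not enter these bounds, since the reference triple is driven by the same computed vectors. It follows that $c,d,e$ and the answers to Multiply have small errors.

It remains to compare the reference states with the exact instructions. Consider the defect
$$\|W-\mathcal W(\theta,\phi)\|+\|A-\mathcal A(\theta,\phi)\|.$$
It is zero before the momentum is loaded. A Damp is executed exactly and multiplies the defect by $\beta$.

A Drift replaces $(\theta,\phi)$ by $\big(E_f(W)\theta E_g(A)^T,\,E_f(W)\phi E_g(A)^T\big)$. It conjugates each of the two differences by an orthogonal matrix, and so preserves the defect.

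By Lemma 1(1), Lemma 1(4) and linearity, a Kick with exact vectors would be executed exactly and would leave the defect unchanged. The actual Kick therefore has a small error and adds a small amount to the defect.

The defect is thus small throughout the phase. By (1), each Drift then also differs from the exact instruction by a small error.

*End of a phase.* We read out the columns of $\theta$ and $\phi$ from
$$\theta\approx BUYV^*,\qquad \phi\approx iBU(\Lambda Y-YM)V^*,$$
take real parts, and start the next phase. The state moves by a small amount, which we charge to the last instruction. The initial loading is charged to $O_1$, which has a Lipschitz constant polynomial in $N$.

Every phase starts from an exact triple with $\epsilon_1=\epsilon_2=0$, so the error bounds are the same in all phases. Choosing $C_0$ so large that all the small errors are below $\delta$ proves part 1.

*Cost.* A phase uses one QR factorization, $O(p)$ products with $B$ or $B^T$, and $O(p)$ calls to Lemmas 3 and 4. Since $p\le m\le3p$, it costs $O(p\,\mathcal C)$. This proves part 2. ∎

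**Remark.** The method depends on the geodesic step conserving the angular momenta. Their eigenbases then change only in response to gradients, which have low rank. This is why the exact geodesic step can be cheaper than an Euler step.

The resulting optimizer is the following.

> **Algorithm 1: Rotating-Frame Gradient Descent**
>
> **Input:** learning rate $\eta$, momentum coefficient $\gamma\in(0,1]$, initial point $\theta_0$.
>
> Initialize the representation with the state $(\theta_0,0)$. While training, repeat:
>
> 1. Call Drift with $f(\lambda)=g(\lambda)=\eta\lambda$.
> 2. Run the forward and backward passes through Multiply, obtaining $G=\sum_{k=1}^ra_kb_k^T$.
> 3. Call Damp$(1-\gamma)$, and then Kick$(-a_k,b_k)$ for $k=1,\dots,r$.

**Theorem 2.** *Suppose that line 2 uses $O(r)$ calls to Multiply. Suppose also that $\eta$ and the norms of all the vectors supplied are at most $R_0\ge2$. Let $0<\delta<1/2$ and $\ell=\log\big(nrR_0/(\gamma\delta)\big)$. After an initialization of cost $O(p\,\mathcal C)$, Algorithm 1 takes $O(r\,\mathcal C)$ amortized operations per step.*

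*For all $t$, its state $(\theta_t,\phi_t)$ lies in $T\mathrm{St}(n,p)$ and is within $\delta$ of the update (3) of the preceding state. The products it returns are within $\delta$ of those for $\theta_t$. Moreover,*
$$\|\phi_t\|\le(rR_0^2+\delta)/\gamma .$$

**Proof.** Apply Theorem 1 with accuracy $\delta'$. A step consists of one Drift followed by $O(r)$ instructions, each of which moves $\theta$ by at most $\delta'$. Its total deviation from (3) is therefore $O(r^2R_0^2\delta')$, and we choose $\delta'$ to make this at most $\delta$.

Drift preserves $\|\phi\|$, and $P_\theta$ is a contraction. Hence
$$\|\phi_{t+1}\|\le(1-\gamma)\|\phi_t\|+rR_0^2+\delta .$$
Induction gives the stated bound. It also shows that all intermediate states satisfy the hypothesis of Theorem 1 with $R=O(rR_0^2/\gamma)$. ∎

In particular, the matrix read out at any time satisfies $\|\hat\theta^T\hat\theta-I\|=O(\sqrt p\,\delta)$. This is the measure of stability used for FGD. Its guarantee there assumes that the momentum stays bounded, which here follows from bounded gradients.

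## Total Training Time

Cheaper steps also reduce the time needed to reach a stationary point. Recursive gradient estimators (Nguyen et al. 2017; Fang et al. 2018) attain the optimal Euclidean sample complexity for mean-square smooth problems (Fang et al. 2018; Arjevani et al. 2023). They have been extended to manifolds (Zhang, Zhang, and Sra 2018). Like momentum, they are full-rank matrices that receive low-rank changes, so Theorem 1 applies to them.

Let $\mathcal L(\theta)=\mathbb E\,h_\xi(\theta x_\xi)$. Assume that $\|x_\xi\|\le R_0$, and that $\nabla h_\xi$ is bounded by $R_0$ and $R_0$-Lipschitz. With $u=\theta x_\xi$ and $v=\nabla h_\xi(u)$, put
$$\psi_\xi(\theta)=vu^T-uv^T,\qquad \psi=\mathbb E\,\psi_\xi=\nabla\mathcal L\,\theta^T-\theta\,\nabla\mathcal L^T .$$
Assume that on $\mathrm{St}(n,p)$,
$$\mathbb E\|\psi_\xi(\theta)-\psi_\xi(\theta')\|^2\le K^2\|\theta-\theta'\|^2,\qquad \mathbb E\|\psi_\xi-\psi\|^2\le\sigma^2,\qquad \mathcal L(\theta_0)-\min\mathcal L\le\Delta .$$

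**Theorem 3.** *Let $S=1+\lfloor4\sigma^2/\varepsilon^2\rfloor$. If $\xi$ is uniform on a finite data set, $S$ may instead be the size of that set. A point with $\mathbb E\|\operatorname{grad}\mathcal L\|^2\le\varepsilon^2$ can be found with*
$$Q=O\big(S+\sqrt S\,K\Delta/\varepsilon^2\big)$$
*evaluations of the gradients $\nabla h_\xi$ and $O((Q+p)\,\mathcal C)$ further operations. Here $\ell$ is logarithmic in $n,R_0,S,K,1/K,\Delta$ and $1/\varepsilon$.*

**Proof.** For skew-symmetric $\Omega$, let
$$\Pi_\theta(\Omega)=\Omega-(I-\theta\theta^T)\,\Omega\,(I-\theta\theta^T).$$
This is an orthogonal projection, and it fixes every $\mathcal W(\theta,\phi)$. Direct computation gives
$$\Pi_\theta(\Omega)=\mathcal W\big(\theta,(I-\tfrac12\theta\theta^T)\Omega\theta\big),$$
where the second argument is tangent at $\theta$. If $\Omega=vu^T-uv^T$, that argument is a sum of two rank-one matrices whose factors come from $O(1)$ calls to Multiply. Thus $\Pi_\theta(\Omega)$ can be added to $W$ by $O(1)$ instructions. We also have $\Pi_\theta\psi(\theta)=\psi(\theta)$ and $\operatorname{grad}\mathcal L=(I-\frac12\theta\theta^T)\psi\theta$, so $\|\operatorname{grad}\mathcal L\|\le\|\psi\|$.

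Put $q=\lceil\sqrt S\rceil$, $\eta=1/(2K)$ and $T=1+\lfloor32K\Delta/\varepsilon^2\rfloor$. When $q$ divides $t$, call Damp$(0)$ and set $W_t$ to minus the average of $\psi_\xi(\theta_t)$ over $S$ fresh samples, or over the whole data set in the finite case. Otherwise use $q$ fresh samples to set
$$W_t=W_{t-1}-\Pi_{\theta_t}\Big(\frac1q\sum_\xi\big[\psi_\xi(\theta_t)-\psi_\xi(\theta_{t-1})\big]\Big).$$
The products $\theta_{t-1}x_\xi$ are requested before leaving $\theta_{t-1}$. In both cases, move to $\theta_{t+1}=e^{\eta W_t}\theta_t$ by a Drift with $g=0$. The $T$ iterations use $O(S+\sqrt S\,T)$ instructions and gradient evaluations.

We first analyze exact iterations, following the usual Euclidean argument. Let $Z_t=W_t+\psi(\theta_t)$. When $q$ divides $t$, we have $\mathbb E\|Z_t\|^2\le\varepsilon^2/4$.

Otherwise, Lemma 1(2) shows that $\Pi_{\theta_t}$ fixes $W_{t-1}$. Hence $Z_t=\Pi_{\theta_t}(Z_{t-1}+\zeta_t)$, where $\zeta_t$ is the sampling error in the difference $\psi(\theta_t)-\psi(\theta_{t-1})$. It has conditional mean zero and conditional second moment at most $K^2\eta^2\|W_{t-1}\|^2/q$. Summing over time gives
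$$\sum_{t<T}\mathbb E\|Z_t\|^2\le\frac{T\varepsilon^2}4+K^2\eta^2\sum_{t<T}\mathbb E\|W_t\|^2 .$$

The derivative of $\mathcal L(e^{sW}\theta)$ in $s$ is $\frac12\langle\psi(e^{sW}\theta),W\rangle$, and $\psi$ is $K$-Lipschitz. Therefore
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)+\frac\eta4\Big(\|Z_t\|^2-\|\psi(\theta_t)\|^2-(1-K\eta)\|W_t\|^2\Big).$$
Since $K\eta+K^2\eta^2<1$, the last two inequalities yield
$$\frac1T\sum_{t<T}\mathbb E\|\psi(\theta_t)\|^2\le\frac{8K\Delta}T+\frac{\varepsilon^2}4\le\frac{\varepsilon^2}2 .$$

Now execute the iterations through Theorem 1. Each has $O(S)$ instructions and only one Drift, and all norms are polynomial in the listed parameters. An iteration therefore differs from the exact iteration, with the same starting state and samples, by at most $\delta$ times such a polynomial. Each inequality above acquires an additive error of that form. An inverse-polynomial $\delta$ makes their total effect on the last bound at most $\varepsilon^2/2$. We stop at a uniformly random $t<T$ and read out $\theta_t$ with $p$ calls to Multiply. ∎

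With dense retractions, the same $T$ iterations cost an additional $\Theta(np^2K\Delta/\varepsilon^2)$. Theorem 3 improves the leading term by a factor $p/\sqrt S$ whenever $S<p^2$. For example, with $S=p$ data points the estimator can have full rank, and the leading term falls from $np^2K\Delta/\varepsilon^2$ to $np^{3/2}K\Delta/\varepsilon^2$.

## Conclusion and Discussion

We have shown that momentum with orthogonality can be run within a constant factor of the ordinary cost of a forward pass, at every batch size and with errors that stay bounded for all time. The $np^2$ overhead of FGD and related methods is therefore not inherent in the constraint.

The result has several limits. The bounds are amortized and asymptotic, and we report no experiments. There is no gain over dense methods when $r\ge p$. If they also use a fast multiplication algorithm with exponent $\omega'$, the gain is confined to $r<p^{\omega'-2}$. The weights are held implicitly, so the network must access them through products with vectors. Entrywise rescaling, as in Adam, destroys the low rank of the changes and is not covered. Finally, RFGD is a different discretization of the system (2) and does not reproduce the iterates of FGD.

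Two questions remain. One is whether the restart at the end of each phase can be replaced by low-rank feedback in every step, which could give a worst-case bound. The other is whether a batch of $r$ kicks can be processed as fast as the best rectangular matrix product of the same size.

## References

Ablin, P.; and Peyré, G. 2022. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*.

Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.

Beylkin, G.; and Monzón, L. 2010. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28.

Brand, M. 2006. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra Appl.* 415.

Bu, F.; and Chang, D. E. 2022. Feedback gradient descent: Efficient and stable optimization with orthogonality for DNNs. *AAAI*. arXiv:2205.08385.

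Bunch, J.; Nielsen, C.; and Sorensen, D. 1978. Rank-one modification of the symmetric eigenproblem. *Numer. Math.* 31.

Byrne, S.; and Girolami, M. 2013. Geodesic Monte Carlo on embedded manifolds. *Scand. J. Stat.* 40.

Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

Gimbutas, Z.; Marshall, N.; and Rokhlin, V. 2020. A fast simple algorithm for computing the potential of charges on a line. *Appl. Comput. Harmon. Anal.* 49.

Gu, M.; and Eisenstat, S. 1994. A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem. *SIAM J. Matrix Anal. Appl.* 15.

Gu, M.; and Eisenstat, S. 1995. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.* 16.

Han, A.; Poirion, P.-L.; and Takeda, A. 2025. Efficient optimization with orthogonality constraint: A randomized Riemannian submanifold method. arXiv:2505.12378.

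Higham, N. J. 2002. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM.

Hüper, K.; Markina, I.; and Silva Leite, F. 2021. A Lagrangian approach to extremal curves on Stiefel manifolds. *J. Geom. Mech.* 13.

Jordan, K.; et al. 2024. Muon: An optimizer for hidden layers in neural networks. Online note.

Kiani, B.; Balestriero, R.; LeCun, Y.; and Lloyd, S. 2022. projUNN: Efficient method for training deep networks with unitary matrices. *NeurIPS*.

Kong, L.; and Tao, M. 2024. Quantitative convergences of Lie group momentum optimizers. arXiv:2405.20390.

Kong, L.; Wang, Y.; and Tao, M. 2023. Momentum Stiefel optimizer, with applications to suitably-orthogonal attention, and optimal transport. *ICLR*.

Li, J.; Fuxin, L.; and Todorovic, S. 2020. Efficient Riemannian optimization on the Stiefel manifold via the Cayley transform. *ICLR*.

Nguyen, L.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

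Sankowski, P. 2004. Dynamic transitive closure via dynamic matrix inverse. *FOCS*.

Shalit, U.; and Chechik, G. 2014. Coordinate-descent for learning orthogonal matrices through Givens rotations. *ICML*.

Su, Y.; and Huang, W. 2026. An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton–Schulz iteration. arXiv:2608.22774.

Tao, M.; and Ohsawa, T. 2020. Variational optimization on Lie groups, with examples of leading (generalized) eigenvalue problems. *AISTATS*.

Wen, Z.; and Yin, W. 2013. A feasible method for optimization with orthogonality constraints. *Math. Program.* 142.

Zeng, Y.; Deng, Q.; Ge, D.; and Ye, Y. 2026. Infeasible momentum orthogonalized methods for optimization on the Stiefel manifold. arXiv:2610.41406.

Zhang, J.; Zhang, H.; and Sra, S. 2018. R-SPIDER: A fast Riemannian stochastic optimization algorithm with curvature independent rate. arXiv:1811.04194.
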